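# A Covering Proof for Matrix Completion with Noisy Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the risk bound of Chiang, Hsieh and Dhillon for matrix completion with noisy side information. Its proof separates frequently and rarely observed entries, and relies on two different spectral norm estimates for random matrices. In this paper, we show that these steps can be replaced by one short argument: cover the trace norm ball by Euclidean balls, apply the elementary bound for linear prediction on each ball, and take a union bound. The only probabilistic theorem used without proof is McDiarmid's inequality. The argument gives the full theorem under an arbitrary sampling distribution, with explicit constants and without its two logarithmic factors in the dimensions.

## 1 Introduction

In recommender systems and similar applications, a partially observed matrix often comes with features for its rows and columns. Such features usually explain only part of the matrix. The DirtyIMC model of Chiang, Hsieh and Dhillon [2] therefore predicts with a sum $XMY^T+N$, in which the first term uses the features and the second absorbs what they miss. The main theorem of [2] bounds the risk of this model in terms of the trace norm $\mathcal N$ of the unexplained part. For an $n\times n$ matrix, it shows that on the order of $\min(\mathcal N^2\log n,\ \mathcal N\sqrt n)$ observations suffice, whatever their distribution.

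However, the two terms in this minimum are obtained by separate arguments, and each imports a substantial result about random matrices. It is natural to ask whether one elementary argument explains both.

We give such an argument. The trace norm ball of radius $\mathcal N$ lies in a single Euclidean ball of radius $\mathcal N$. It also lies in a union of $e^{O(kn)}$ Euclidean balls of radius $O(\mathcal N/\sqrt k)$, for any integer $k\ge1$. With $m$ observations, a union of $K$ balls of radius $\rho$ has generalization error $O((\rho+\sqrt{\log K})/\sqrt m)$. The single ball gives the first term of the minimum, and $k\approx\mathcal N/\sqrt n$ gives the second.

Section 2 discusses earlier proofs and the origins of the ideas used here. Section 3 recalls the model and its guarantee. Section 4 states three lemmas and the theorem, all of which are proved in Appendix A. Appendix B contains two remarks that the proof does not need.

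## 2 Related Work

The proof in [2] combines the Rademacher risk bound of Bartlett and Mendelson [1] with three further ingredients:

- A theorem of Kakade, Sridharan and Tewari [6] controls the feature term and the first term of the minimum.
- The second term follows Shamir and Shalev-Shwartz [16]. Entries are split by how often they were sampled, and the rarely sampled part is handled by Latała's theorem on norms of random matrices [7].
- A partition of the sphere into small cells [4] gives a lower bound on the top singular values of the features.

Our proof uses none of these three ingredients, and never estimates the spectral norm of a random matrix. The model was later extended to corrupted observations [3], and sharper bounds for inductive matrix completion were obtained in [10].

The closest earlier idea is the *parametric interpolation* of Ledent and Alves [8], which treats large singular values by parameter counting and the rest by a norm bound. Ledent, Alves and Lei [9] use it for neural networks, with the remainder measured in Frobenius norm. Our parameter $k$ makes the same kind of trade-off. Those bounds carry logarithmic factors, which the $\mathcal N\sqrt n$ term of [2] does not allow. We avoid them by using one coarse cover and no chaining.

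The individual tools are also known. Lemma 1 is the textbook bound for linear prediction [1, 15], with the contraction step proved as in [13]. The order of the covering number in Lemma 2 is known; see Hinrichs, Prochno and Vybíral [5]. We derive it directly from Maurey's sampling method [14] and random rounding to a lattice, a device used to build nets in, for example, [11]. The contribution here is the observation that these elementary pieces give the whole theorem of [2].

## 3 The DirtyIMC Model and Its Guarantee

Let $R\in\mathbb R^{n_1\times n_2}$ satisfy $|R_{ij}|\le\mathcal R$. Let $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ be feature matrices with rows $\mathbf x_i^T$ and $\mathbf y_j^T$. Write $n=\max(n_1,n_2)$, $d=\max(d_1,d_2)$, and

$$
\mathcal X=\max_i\|\mathbf x_i\|_2,\qquad \mathcal Y=\max_j\|\mathbf y_j\|_2,\qquad
\gamma=\min\Big(\min_i\frac{\|\mathbf x_i\|_2}{\mathcal X},\ \min_j\frac{\|\mathbf y_j\|_2}{\mathcal Y}\Big).
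$$

We take $\gamma>0$, since the guarantee is vacuous otherwise.

The observed positions $z_\alpha=(i_\alpha,j_\alpha)$, $\alpha=1,\dots,m$, are i.i.d. from an arbitrary distribution. The loss $\ell$ takes values in $[0,\mathcal B]$, is $L_\ell$-Lipschitz in its first argument, and satisfies $\ell(r,r)=0$. A pair $(M,N)$ defines the predictor $f(i,j)=\mathbf x_i^TM\mathbf y_j+N_{ij}$. With $\phi_z(t)=\ell(t,R_z)$, its expected and empirical risks are

$$
R_\ell(f)=\mathbb E_z\,\phi_z(f(z)),\qquad \hat R_\ell(f)=\frac1m\sum_{\alpha=1}^m\phi_{z_\alpha}(f(z_\alpha)).
$$

DirtyIMC returns an optimal solution $f^*$ of

$$
\min_{M,N}\ \hat R_\ell(f)\quad\text{subject to}\quad\|M\|_*\le\mathcal M,\quad\|N\|_*\le\mathcal N. \tag{1}
$$

To choose the radii, fix $\mu,\nu\in(0,1]$. Obtain $X_\mu$ from $X$ by setting to zero the singular values smaller than $\mu\|X\|_2$, and define $Y_\nu$ likewise. Let $\hat d=\min(\operatorname{rank}X_\mu,\operatorname{rank}Y_\nu)$. With $\dagger$ denoting the pseudoinverse, set

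$$
\hat M=X_\mu^\dagger R\,(Y_\nu^\dagger)^T,\qquad \mathcal M=\|\hat M\|_*,\qquad \mathcal N=\|R-X_\mu\hat MY_\nu^T\|_*. \tag{2}
$$

Theorem 1 of [2] states that, with probability at least $1-\delta$,

$$
\begin{aligned}
R_\ell(f^*)\le{}&\min\left\{4L_\ell\mathcal N\sqrt{\frac{\log 2n}{m}},\ \sqrt{36CL_\ell\mathcal B\,\frac{\mathcal N(\sqrt{n_1}+\sqrt{n_2})}{m}}\right\}\\
&+\frac{4L_\ell\hat d}{C'\mu^2\nu^2\gamma^2}\sqrt{\frac{\log 2d}{m}}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{aligned} \tag{3}
$$

Here $C$ is an absolute constant. The constant $C'$ depends on $\mathcal R,d_1,d_2$, which are treated as fixed in [2].

## 4 Theoretical Analysis by Covering

### 4.1 Preliminaries

We use the following standard inequality.

**McDiarmid's inequality** [12]. *Let $\Phi$ be a function of $m$ independent random variables that changes by at most $\mathcal B/m$ when any one of them is changed. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,*
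$$\Phi\le\mathbb E\Phi+\mathcal B\sqrt{\log(1/\delta)/(2m)}.$$

The boundedness and Lipschitz assumptions on $\phi_z$ need only hold on the interval of feasible predictions at $z$. Extending $\phi_z$ by constants beyond that interval makes them hold everywhere, and changes no risk in problem (1).

### 4.2 Bounding the Risk

The first lemma handles a Euclidean ball. Its bound depends on neither the dimension nor the center.

**Lemma 1 (One Ball).** *Fix a matrix $N_0$, radii $\mathcal M,\rho\ge0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every predictor with $\|M\|_F\le\mathcal M$ and $\|N-N_0\|_F\le\rho$ satisfies*

$$
R_\ell(f)-\hat R_\ell(f)\le\frac{2L_\ell(\mathcal{MXY}+\rho)}{\sqrt m}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

The second lemma counts how many such balls are needed.

**Lemma 2 (Cover).** *For every integer $k\ge1$, the set $\{N\in\mathbb R^{n_1\times n_2}:\|N\|_*\le\mathcal N\}$ is covered by at most $12^{k(n_1+n_2)}$ Frobenius balls of radius $5\mathcal N/(4\sqrt k)$.*

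The third lemma shows that the radii (2) allow a perfect fit, and that $\mathcal{MXY}$ has a bound with no dependence on $n$.

**Lemma 3 (Features).** *With the radii (2), every optimal solution of (1) has $\hat R_\ell(f^*)=0$. Moreover,*

$$
\mathcal{MXY}\le\frac{\mathcal R\sqrt{\hat d\,d_1d_2}}{\mu\nu\gamma^2}.
$$

A union bound now gives the main result.

**Theorem 1.** *Let $\delta\in(0,1)$ and choose the radii as in (2). With probability at least $1-\delta$, every optimal solution of (1) satisfies*

$$
R_\ell(f^*)\le\min\left\{\frac{2L_\ell\mathcal N}{\sqrt m},\ 4\sqrt{\frac{L_\ell\mathcal B\mathcal N\sqrt{n_1+n_2}}{m}}\right\}
+\frac{2L_\ell\mathcal R}{\mu\nu\gamma^2}\sqrt{\frac{\hat d\,d_1d_2}{m}}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{4}
$$

*In particular, (3) holds with $C=4/9$ and $1/C'=\mathcal R\sqrt{d_1d_2}$.*

The proof in [2] yields a value of $1/C'$ that is exponential in $d$. Appendix B shows that our value is always smaller, and that some dependence on $d$ is unavoidable.

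### 4.3 Consequences for Sample Complexity

Making each term of (4) at most $\epsilon/3$ gives the following.

**Corollary 1.** *For fixed $L_\ell,\mathcal B,\mathcal R,d,\mu,\nu,\gamma$ and $\delta$, a sample of size*

$$
m=O\!\left(\frac{1+\min(\mathcal N^2,\ \mathcal N\sqrt n)}{\epsilon^2}\right)
$$

*suffices for $R_\ell(f^*)\le\epsilon$ with probability at least $1-\delta$.*

This is the sample complexity of [2], with $\mathcal N^2$ in place of $\mathcal N^2\log n$. For fixed $\epsilon$, features that leave a residual $\mathcal N=o(\sqrt n)$ require only $o(n)$ observations, while $\mathcal N=O(n)$ gives the $O(n^{3/2})$ rate of [16].

## Appendix A: Proofs

### Proof of Lemma 1

*Proof.* Let $\Phi=\sup_f(R_\ell(f)-\hat R_\ell(f))$, where $f$ ranges over the predictors in the statement. Changing one observation changes $\Phi$ by at most $\mathcal B/m$. By McDiarmid's inequality, it suffices to show that $\mathbb E\Phi\le2L_\ell(\mathcal{MXY}+\rho)/\sqrt m$.

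Take an independent copy $(z'_\alpha)$ of the sample and independent uniform signs $\sigma_\alpha$. Jensen's inequality and the exchangeability of $z_\alpha$ and $z'_\alpha$ give

$$
m\,\mathbb E\Phi\le\mathbb E\sup_f\sum_\alpha\sigma_\alpha\big[\phi_{z'_\alpha}(f(z'_\alpha))-\phi_{z_\alpha}(f(z_\alpha))\big]
\le2\,\mathbb E\sup_f\sum_\alpha\sigma_\alpha\phi_{z_\alpha}(f(z_\alpha)). \tag{5}
$$

Now fix the sample. For one sign $\sigma$, one position $z$ and any bounded functional $h$,

$$
\begin{aligned}
\mathbb E_\sigma\sup_f\big[h(f)+\sigma\phi_z(f(z))\big]
&=\tfrac12\sup_{f,g}\big[h(f)+h(g)+\phi_z(f(z))-\phi_z(g(z))\big]\\
&\le\tfrac12\sup_{f,g}\big[h(f)+h(g)+L_\ell|f(z)-g(z)|\big]\\
&=\mathbb E_\sigma\sup_f\big[h(f)+\sigma L_\ell f(z)\big].
\end{aligned}
$$

The last step drops the absolute value by symmetry in $f$ and $g$. So we may replace $\phi_{z_\alpha}(f(z_\alpha))$ by $L_\ell f(z_\alpha)$ on the right of (5), one index at a time. The resulting sum is $L_\ell$ times

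$$
\Big\langle M,\sum_\alpha\sigma_\alpha\mathbf x_{i_\alpha}\mathbf y_{j_\alpha}^T\Big\rangle
+\Big\langle N-N_0,\sum_\alpha\sigma_\alpha\mathbf e_{i_\alpha}\mathbf e_{j_\alpha}^T\Big\rangle
+\sum_\alpha\sigma_\alpha(N_0)_{z_\alpha}.
$$

The last term has mean zero and does not depend on $f$. To the first two, apply Cauchy–Schwarz and the bound $\mathbb E\|\sum_\alpha\sigma_\alpha A_\alpha\|_F\le(\sum_\alpha\|A_\alpha\|_F^2)^{1/2}$, which follows by expanding the square. This yields

$$
\mathbb E_\sigma\sup_f\sum_\alpha\sigma_\alpha\phi_{z_\alpha}(f(z_\alpha))\le L_\ell(\mathcal{MXY}+\rho)\sqrt m. \tag{6}
$$

Substituting (6) into (5) proves the lemma. $\square$

### Proof of Lemma 2

*Proof.* By scaling, assume $\mathcal N=1$. Let $G_p=\{\mathbf a\in\mathbb Z^p:\|\mathbf a\|_1\le2p\}$. Then

$$
|G_p|\le\sum_{\mathbf a\in\mathbb Z^p}2^{2p-\|\mathbf a\|_1}=4^p\cdot3^p=12^p.
$$

As centers, take all averages of $k$ matrices of the form $\mathbf a\mathbf b^T/\sqrt{n_1n_2}$, with $\mathbf a\in G_{n_1}$, $\mathbf b\in G_{n_2}$ and repetitions allowed. There are at most $12^{k(n_1+n_2)}$ centers.

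Given a unit vector $\mathbf u\in\mathbb R^p$, round each coordinate of $\sqrt p\,\mathbf u$ up or down at random so that its mean is preserved. Each coordinate moves by at most $1$ and has variance at most $1/4$. The resulting integer vector $\mathbf a$ therefore satisfies

$$
\mathbb E\mathbf a=\sqrt p\,\mathbf u,\qquad \mathbb E\|\mathbf a\|_2^2\le\tfrac54p,\qquad\|\mathbf a\|_1\le\sqrt p\,\|\mathbf u\|_1+p\le2p.
$$

Let $N=\sum_rs_r\mathbf u_r\mathbf v_r^T$ be a singular value decomposition with $\sum_rs_r\le1$. Choose the index $r$ with probability $s_r$, and round $\mathbf u_r$ and $\mathbf v_r$ independently as above, obtaining $\mathbf a\in G_{n_1}$ and $\mathbf b\in G_{n_2}$. With the remaining probability, take both vectors to be zero. The matrix $A=\mathbf a\mathbf b^T/\sqrt{n_1n_2}$ has $\mathbb EA=N$ and $\mathbb E\|A\|_F^2\le(5/4)^2$.

The average $\bar A$ of $k$ independent copies of $A$ is always a center, and

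$$
\mathbb E\|\bar A-N\|_F^2=\frac{\mathbb E\|A\|_F^2-\|N\|_F^2}{k}\le\frac{25}{16k}.
$$

Hence some center is within $5/(4\sqrt k)$ of $N$. $\square$

### Proof of Lemma 3

*Proof.* The singular value decompositions give $XX_\mu^\dagger=X_\mu X_\mu^\dagger$ and $YY_\nu^\dagger=Y_\nu Y_\nu^\dagger$, so $X\hat MY^T=X_\mu\hat MY_\nu^T$. Thus the pair $(\hat M,\,R-X\hat MY^T)$ is feasible and predicts $R$ exactly. This proves $\hat R_\ell(f^*)=0$.

Next, $d_1\|X\|_2^2\ge\|X\|_F^2\ge n_1\gamma^2\mathcal X^2$. Therefore

$$
\|X_\mu^\dagger\|_2\le\frac1{\mu\|X\|_2}\le\frac{\sqrt{d_1/n_1}}{\mu\gamma\mathcal X},
\qquad\text{and likewise}\qquad
\|Y_\nu^\dagger\|_2\le\frac{\sqrt{d_2/n_2}}{\nu\gamma\mathcal Y}.
$$

Since $\operatorname{rank}\hat M\le\hat d$ and $\|R\|_F\le\mathcal R\sqrt{n_1n_2}$,

$$
\mathcal M\le\sqrt{\hat d}\,\|\hat M\|_F\le\sqrt{\hat d}\,\|X_\mu^\dagger\|_2\|R\|_F\|Y_\nu^\dagger\|_2\le\frac{\mathcal R\sqrt{\hat d\,d_1d_2}}{\mu\nu\gamma^2\mathcal{XY}}.\qquad\square
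$$

### Proof of Theorem 1

*Proof.* Put $s=\sqrt{n_1+n_2}$ and $\Delta=\min\{2L_\ell\mathcal N,\ 4\sqrt{L_\ell\mathcal B\mathcal Ns}\}$. By Lemma 3, it is enough to show that, with probability at least $1-\delta$, every feasible $f$ satisfies

$$
R_\ell(f)-\hat R_\ell(f)\le\frac{\Delta+2L_\ell\mathcal{MXY}}{\sqrt m}+\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{7}
$$

Recall that $\|\cdot\|_F\le\|\cdot\|_*$, and let $t=L_\ell\mathcal N/(\mathcal Bs)$. This number does not depend on the sample.

If $t\le4$, then $\Delta=2L_\ell\mathcal N$, and (7) follows from Lemma 1 with $N_0=0$ and $\rho=\mathcal N$.

If $t>4$, take $k=\lceil t\rceil$, so that $t\le k\le5t/4$. Apply Lemma 1 to every ball of Lemma 2, with failure probability $\delta\cdot12^{-ks^2}$. By the union bound and $\sqrt{a+b}\le\sqrt a+\sqrt b$, inequality (7) holds with $\Delta$ replaced by

$$
\frac{5L_\ell\mathcal N}{2\sqrt k}+\mathcal Bs\sqrt{\frac{k\log12}{2}}
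\le\left(\frac52+\sqrt{\frac{5\log12}{8}}\right)\sqrt{L_\ell\mathcal B\mathcal Ns}
\le4\sqrt{L_\ell\mathcal B\mathcal Ns}=\Delta.
$$

This proves (4). Finally, (3) follows term by term with the stated constants, because $2\le4\sqrt{\log2}$, $s\le\sqrt{n_1}+\sqrt{n_2}$, $\sqrt{\hat d}\le\hat d$ and $\mu,\nu\le1$. $\square$

## Appendix B: Further Comparisons with the Original Analysis

### The constant $C'$

Tracing the proof of Lemma 3 in [2] gives $1/C'=4\mathcal R\sqrt{K_1K_2}$, where $K_i$ is the number of cells in a partition of the unit sphere of $\mathbb R^{d_i}$ into sets of diameter at most $1$. Distinct coordinate vectors lie in distinct cells, so $K_i\ge d_i$. The value in Theorem 1 is therefore smaller in every dimension.

No proof can make $C'$ independent of $d$. Take $n_1=n_2=d_1=d_2=4m$, and let $J$ be the all-ones matrix. Set $R=J$, $X=Y=I+J/d$ and $\mu=\nu=1$. Use uniform sampling and $\ell(a,b)=\min(1,|a-b|)$. Then

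$$\gamma=\hat d=1,\qquad\hat M=J/4,\qquad\mathcal M=m,\qquad\mathcal N=0.$$

Let $S$ be the indicator matrix of the observed positions, and put $M=X^{-1}SX^{-1}$. Since $\|M\|_*\le\|S\|_*\le m$, the pair $(M,0)$ is feasible. It has zero empirical risk, so it is optimal, and its expected risk is at least $1-m/d^2\ge15/16$. With $C'$ and $\delta$ fixed, however, the right side of (3) would tend to zero as $m\to\infty$.

### Rademacher complexity

The same cover recovers the intermediate complexity bound, Lemma 2 of [2]. Fix the sample, and define

$$\mathfrak R=\mathbb E_\sigma\sup_{f\text{ feasible}}\frac1m\sum_\alpha\sigma_\alpha\phi_{z_\alpha}(f(z_\alpha)).$$

Subtracting $\mathcal B/2$ from each $\phi_z$ leaves $\mathfrak R$ unchanged. After this shift, the corresponding supremum $Z$ over one ball changes by at most $\mathcal B/m$ when a sign is flipped. The exponential moment form of McDiarmid's inequality [12] then gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\mathcal B^2/(8m)}$. For $K$ balls of radius $\rho$, Jensen's inequality and (6) yield

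$$
\mathfrak R\le\frac{L_\ell(\mathcal{MXY}+\rho)}{\sqrt m}+\inf_{\lambda>0}\Big(\frac{\log K}{\lambda}+\frac{\lambda\mathcal B^2}{8m}\Big)
=\frac{L_\ell(\mathcal{MXY}+\rho)}{\sqrt m}+\mathcal B\sqrt{\frac{\log K}{2m}}.
$$

The two covers used in the proof of Theorem 1 therefore give, for every sample,

$$
\mathfrak R\le\frac{L_\ell\mathcal{MXY}}{\sqrt m}+\min\left\{\frac{L_\ell\mathcal N}{\sqrt m},\ \frac52\sqrt{\frac{L_\ell\mathcal B\mathcal N\sqrt{n_1+n_2}}{m}}\right\}.
$$
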